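# A Sharp Hitting Time Analysis for Shape Dominant Operators with Applications to Random Products of Contractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yekkehkhany, Feng, Ying and Lavaei introduced shape dominant operators to model time-varying functions that approach a target shape. These random operators have norm one and fix the target, and their other $n$ eigenvalues have modulus below $r<1$. We ask how long an i.i.d. sequence of them can keep a function away from the target. The worst-case hitting time at precision $\epsilon$ is shown to be
$$
(1+o(1))\,\frac{n^2}{2\pi^2}\left(\frac{1+r}{1-r}\right)^2\left(\sqrt{\ln\frac1{\epsilon^2}}+\sqrt{\ln\frac n{\epsilon^2}}\right)^2
$$
as $n\to\infty$, uniformly in $r$ and in $\epsilon\le\epsilon_0<1$. At fixed precision, a single operator needs at most about $n(1+r)/(1-r)$ steps. Independent switching therefore squares this time and multiplies it by an unavoidable factor of order $\ln n$. We also find the largest possible Lyapunov exponent, which is $-(1+o(1))\frac{\pi^2}{4n^2}\big(\frac{1-r}{1+r}\big)^2$, and give an explicit bound under additive noise.

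***Keywords—*** Hitting time, shape dominant operators, random matrix products, non-normal contractions, Lyapunov exponent

## 1 Introduction and Related Work

Section 3.3 of [1] studies functions on a finite set that evolve as
$$
f_{t+1}=\mathcal A_tf_t+w_t,\qquad \|\mathcal A_t\|=1 .
$$
Under *shape dominance*, every $\mathcal A_t$ fixes a unit vector $f^*$, and its other eigenvalues have modulus below $r=1-\delta$. The hitting time $T(\epsilon)$ is the first time at which $f_t$ is at distance less than $\epsilon$ from the line $\mathbb Rf^*$.

Theorems 7 and 8 of [1] state that the initial condition is forgotten at the rate $r^t$. Their proof bounds the norm of $\mathcal A_t$ on a complement of $f^*$ by the bound on its eigenvalues. This step is valid for normal operators. For general operators the conclusion can fail, as Section 4 shows. This leads to the question answered here:

*What hitting time does shape dominance by itself guarantee for i.i.d. operators?*

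Let the domain have $n+1$ points. Throughout the paper,
$$
\kappa=\frac{1+r}{1-r},\qquad \lambda=\frac{\pi^2}{2\kappa^2n^2},\qquad L=\ln n,\qquad \ell=\ln\frac1{\epsilon^2}.
$$
Asymptotic notation refers to $n\to\infty$ and is uniform in $r\in[0,1)$.

**Table 1.** Noiseless hitting times at a fixed precision $\epsilon<1$.

| Operators | Worst-case hitting time | Reference |
|---|---|---|
| Normal | at most $1+\ln(1/\epsilon)/\ln(1/r)$ | argument of [1] |
| Constant in time | at most $(1+o(1))\kappa n$ | Lemma 1 |
| i.i.d. | $(1+o(1))\kappa^2n^2\ln n/(2\pi^2)$ | Theorem 2 |
| Independent only | infinite | Section 4 |

### 1.1 Motivating Applications

Suppose that an adversary chooses the distribution of the linear updates in a computation, while a monitor checks the norm and spectrum of each update. The worst-case hitting time is the delay that these checks cannot exclude. Our slowest distributions use only orthogonal conjugates of one matrix, so the monitor sees the same eigenvalues and singular values in every round.

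Distributed averaging over a random directed network is another instance. A doubly stochastic matrix has norm one and fixes the constant vector. Our upper bounds apply whenever the averaging matrices are i.i.d. and each has its other eigenvalues in the disc of radius $r$.

### 1.2 Related Work

#### 1.2.1 Contractions with a Given Spectral Radius

Pták and Young [2] studied extremal norms of powers and polynomials of a single contraction. Fouchet [3] showed that the largest resolvent norm on the unit circle is asymptotic to $2\kappa n/\pi$. The extremal Toeplitz matrix in [3] is the matrix $M$ from which our construction starts.

#### 1.2.2 Numerical Radius and Symmetrization

Haagerup and de la Harpe [4] proved that a contraction with $A^n=0$ has numerical radius at most $\cos\frac\pi{n+1}$. Badea and Cassier [5] treated general spectra, and Gaaya [6] computed the numerical radius of $M$. For doubly stochastic $A$ with gap $\delta$, Mehta and Schulman [7] showed that $(A+A^\top)/2$ has gap $\Omega(\delta^2/n^2)$.

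These are the closest earlier results. Applying numerical radius bounds to $A\otimes A$ and averaging gives essentially the case $\alpha=1/2$ of Theorem 1. At fixed precision, that case is off by a factor of two. It also leaves open whether the factor $\ln n$ is needed, and whether typical trajectories can decay as slowly as their mean square.

#### 1.2.3 Random Matrix Products

Lyapunov exponents go back to Furstenberg and Kesten [8], and bounds for a given law are developed in [9, 10]. Random switching between stable systems can cause instability [11]. Our problem is instead extremal over all laws on a class of contractions. We use Herman's subharmonicity idea [12] in Lemma 4. The factor $4\alpha(1-\alpha)$ in Lemma 2 is familiar from the Stroock–Varopoulos inequality for reversible chains, although no reversibility is assumed here.

### 1.3 Contributions

Section 2 proves a family of upper bounds for all i.i.d. shape dominant operators, together with a noisy version. Section 3 constructs laws that match the noiseless bounds with probability tending to one. This gives the sharp hitting time (Theorem 2) and the sharp Lyapunov exponent (Corollary 2). Section 4 contains elementary examples, and Section 5 concludes.

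## 2 The Hitting Time Analysis for Arbitrary Laws

### 2.1 The Model

If $\|\mathcal A\|=1$ and $\mathcal Af^*=f^*$, then $\langle\mathcal A^\top f^*,f^*\rangle=1$, which forces $\mathcal A^\top f^*=f^*$. Hence $\mathcal A=1\oplus A$, where $A$ acts on $(f^*)^\perp\cong\mathbb R^n$. Let $\mathcal C(n,r)$ be the set of real $n\times n$ matrices with Euclidean operator norm at most $1$ and spectral radius at most $r$. Since our estimates are uniform in $r$, requiring a strict inequality as in [1] does not change them for $r>0$.

**Assumption 1.** The matrices $A_0,A_1,\dots$ are i.i.d. with values in $\mathcal C(n,r)$, and $x_0$ is deterministic with $\|x_0\|\le1$.

Here $x_t$ is the component of $f_t$ orthogonal to $f^*$, so $T(\epsilon)=\min\{t:\|x_t\|<\epsilon\}$. Except in Corollary 1, there is no noise and $x_{t+1}=A_tx_t$. Then $\|x_t\|$ is nonincreasing, and $T(\epsilon)>t$ exactly when $\|x_t\|\ge\epsilon$.

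**Definition 1.** For $\epsilon,a\in(0,1)$, the worst-case hitting time $T_{n,r}(\epsilon,a)$ is the least $t$ such that $\mathbb P\{T(\epsilon)>t\}\le a$ for every law and every $x_0$ satisfying Assumption 1.

### 2.2 Estimates for a Single Operator

Fix $A\in\mathcal C(n,r)$ and a positive semidefinite matrix $\rho$ of trace one. Define
$$
D=(I-A^\top A)^{1/2},\qquad p_k=\operatorname{tr}\big(DA^k\rho(A^k)^\top D\big),\quad k\ge0 .
$$
Telescoping gives $\sum_{k\ge t}p_k=\operatorname{tr}(A^t\rho(A^t)^\top)$. In particular, $(p_k)$ is a probability vector.

**Lemma 1.** *We have $\sum_k(k+1)p_k\le\kappa n$. For each $\eta>0$ there is $c>0$, depending only on $\eta$, such that $\sum_{k\ge(1+\eta)\kappa n}p_k\le e^{-cn}$.*

*Proof.* By linearity, assume $\rho=xx^\top$. Let $\zeta_1,\dots,\zeta_n$ be the eigenvalues of $A$, and put
$$
F(z)=\sum_{k\ge0}z^kDA^kx=D(I-zA)^{-1}x,\qquad B(z)=\prod_j\frac{z-\bar\zeta_j}{1-\zeta_jz}.
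$$
By Cramer's rule, $F(z)\prod_j(1-\zeta_jz)$ is a vector polynomial of degree at most $n-1$. Thus $zF/B$ is analytic on $|z|>r$, including at infinity. Its mean square on $|z|=R\ge1$ is at most its mean square on $|z|=1$, which equals $1$.

For $|z|=R\in[1,1/r)$, each factor of $B$ has modulus at most $(R-r)/(1-rR)$. Parseval's identity gives
$$
\sum_kp_kR^{2k+2}\le\left(\frac{R-r}{1-rR}\right)^{2n}. \tag{1}
$$
Equality holds at $R=1$, and comparing derivatives there proves the first claim.

For the second, take $R=(\kappa+y)/(\kappa-y)$ with $0<y<1$. Then $(R-r)/(1-rR)=(1+y)/(1-y)$ and $\ln R\ge2y/\kappa$. By (1), the tail is at most $\exp\{4n(\operatorname{artanh}y-(1+\eta)y)\}$. A small $y$ makes the exponent negative. ∎

**Lemma 2.** *For fixed $\alpha\in(0,1)$, uniformly in $A$ and $\rho$,*
$$
\operatorname{tr}(\rho^\alpha A\rho^{1-\alpha}A^\top)\le1-\big(4\alpha(1-\alpha)-o(1)\big)\lambda .
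$$
*For $\alpha=1/2$ and every $n$, the left side is also at most $1-1/(8\kappa^2n^2)$.*

*Proof.* We use the following case of the monotonicity theorem of Lieb and Uhlmann [13, 14]. If $\rho_1,\rho_2$ are positive trace-one operators and $Q_k$ are orthogonal projections summing to the identity, then
$$
\operatorname{tr}(\rho_1^\alpha\rho_2^{1-\alpha})\le\sum_k(\operatorname{tr}Q_k\rho_1)^\alpha(\operatorname{tr}Q_k\rho_2)^{1-\alpha}.
$$
Let $Vx=(DA^kx)_{k\ge0}$, extended by zero to negative $k$. This is an isometry into the space of square-summable $\mathbb C^n$-valued sequences on $\mathbb Z$. The unitary shift $(\Gamma y)_k=y_{k+1}$ satisfies $V^*\Gamma V=A$. Taking $\rho_1=V\rho V^*$, $\rho_2=\Gamma\rho_1\Gamma^*$ and the coordinate projections yields
$$
\operatorname{tr}(\rho^\alpha A\rho^{1-\alpha}A^\top)\le\sum_{k\ge0}p_k^\alpha p_{k+1}^{1-\alpha}. \tag{2}
$$

Fix $\eta>0$ and $\omega\in(0,\pi)$, and let $N=\lceil(1+\eta)\kappa n\rceil$. Choose a smooth compactly supported $\varphi$ with $\varphi(u)=-2\omega\tan(\omega(u-\frac12))$ on $[0,1]$. On that interval, $\varphi'+\varphi^2/2=-2\omega^2$. With $\xi_k=\varphi(k/N)/N$, the weighted AM–GM inequality gives
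$$
p_k^\alpha p_{k+1}^{1-\alpha}\le\alpha e^{(1-\alpha)\xi_k}p_k+(1-\alpha)e^{-\alpha\xi_k}p_{k+1}.
$$
After summation, the coefficient of $p_k$ is at most
$$
\alpha e^{(1-\alpha)\xi_k}+(1-\alpha)e^{-\alpha\xi_{k-1}}
=1+\frac{\alpha(1-\alpha)}{N^2}\Big(\varphi'+\frac{\varphi^2}2\Big)\Big(\frac kN\Big)+O(N^{-3}),
$$
uniformly in $k$. The indices $k>N$ carry mass $o(1)$ by Lemma 1. Hence (2) is at most $1-(2\alpha(1-\alpha)\omega^2-o(1))/N^2$. Letting $\omega\to\pi$ and $\eta\to0$ proves the first claim.

For $\alpha=1/2$, the right side of (2) equals $1-E/2$, where $E=\sum_{k\ge0}(\sqrt{p_k}-\sqrt{p_{k-1}})^2$ and $p_{-1}=0$. Put $h=\max_kp_k$. By Cauchy–Schwarz, $2h\le\sum_k|p_k-p_{k-1}|\le2\sqrt E$. The density $u\mapsto p_{\lfloor u\rfloor}$ on $[0,\infty)$ is bounded by $h$, so its mean is at least $1/(2h)$. That mean is at most $\kappa n$ by Lemma 1. Therefore $E\ge1/(4\kappa^2n^2)$. ∎

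### 2.3 Random Products with and without Additive Noise

**Theorem 1.** *Under Assumption 1, for fixed $\alpha\in(0,1)$ and all $t\ge0$,*
$$
\mathbb E\|x_t\|^2\le2n^\alpha\exp\big\{-\big(4\alpha(1-\alpha)-o(1)\big)\lambda t\big\}, \tag{3}
$$
*where the $o(1)$ is independent of the law, $x_0$ and $t$. Moreover, $\mathbb E\|x_t\|^2\le2\sqrt n\,e^{-t/(8\kappa^2n^2)}$ for every $n$.*

*Proof.* Let $\Phi(X)=\mathbb E[A_0XA_0^\top]$ and $q=1/(1-\alpha)$. Write either bound of Lemma 2 as $1-g$. Applying it to $\rho=X^q/\operatorname{tr}X^q$ and averaging gives
$$
\operatorname{tr}\big(X^{q-1}\Phi(X)\big)\le(1-g)\operatorname{tr}X^q\qquad\text{for all }X\succeq0. \tag{4}
$$
Define $X_u=e^{-u}\sum_k\frac{u^k}{k!}\Phi^k(x_0x_0^\top)\succeq0$. Since $X_u'=\Phi(X_u)-X_u$, inequality (4) implies $\frac d{du}\operatorname{tr}X_u^q\le-qg\operatorname{tr}X_u^q$. Hölder's inequality then gives
$$
\operatorname{tr}X_t\le n^\alpha(\operatorname{tr}X_t^q)^{1/q}\le n^\alpha e^{-gt}.
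$$
The sequence $\operatorname{tr}\Phi^k(x_0x_0^\top)=\mathbb E\|x_k\|^2$ is nonincreasing, and a Poisson variable with integer mean $t$ has median $t$. Thus $\operatorname{tr}X_t\ge\frac12\mathbb E\|x_t\|^2$. ∎

**Corollary 1.** *Let Assumption 1 hold and let $x_{t+1}=A_tx_t+w_t$. Suppose that the pairs $(A_t,w_t)$ are independent, $\mathbb E[w_t\mid A_t]=0$, and $\mathbb E[w_tw_t^\top]\preceq\sigma^2I$. Then*
$$
\mathbb P\{T(\epsilon)>t\}\le\epsilon^{-2}\Big(2\sqrt n\,e^{-t/(8\kappa^2n^2)}+8\sigma^2\kappa^2n^3\Big).
$$

*Proof.* The cross terms have mean zero, so the noise adds at most $\sigma^2\operatorname{tr}Y$ to $\mathbb E\|x_t\|^2$, where $Y=\sum_{k<t}\Phi^k(I)$. Since $Y\preceq I+\Phi(Y)$, inequality (4) with $q=2$ and $g=1/(8\kappa^2n^2)$ gives $g\operatorname{tr}Y^2\le\operatorname{tr}Y$. Together with $(\operatorname{tr}Y)^2\le n\operatorname{tr}Y^2$, this yields $\operatorname{tr}Y\le n/g$. Now apply Markov's inequality. ∎

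Corollary 1 covers the sub-Gaussian noise of [1] and requires no normality.

## 3 The Hitting Time Analysis for Extremal Laws

We now build laws that match (3). They use orthogonal subspaces, called levels, whose dimensions grow from $n^{o(1)}$ to $n^{1-o(1)}$. The squared norm of the state drifts from small levels to large ones. Almost none of it is lost before it reaches the largest level, which takes about $L/(4\lambda)$ steps.

### 3.1 Construction of the Operators

Let $Z$ be the cyclic shift $e_k\mapsto e_{k+1\bmod n}$, and let $J=(I-e_0e_0^\top)Z$ be the nilpotent shift. Put
$$
M=(J+rI)(I+rJ)^{-1},\qquad U=(Z+rI)(I+rZ)^{-1}.
$$
The identity $\|(I+rJ)x\|^2-\|(J+rI)x\|^2=(1-r^2)(\|x\|^2-\|Jx\|^2)$ shows that $\|M\|\le1$. The only eigenvalue of $M$ is $r$, so $M\in\mathcal C(n,r)$. The same identity for $Z$ shows that $U$ is orthogonal. Moreover,
$$
U-M=(1-r^2)(I+rZ)^{-1}(Z-J)(I+rJ)^{-1} \tag{5}
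$$
has range spanned by $d=(I+rZ)^{-1}e_0$.

Let $\Delta=\sqrt L$ and $s=2\pi/(\kappa n)$, so that $s^2=8\lambda$. The integer $m$ will be either $\lceil L^2\rceil$ or $\lceil\ln L\rceil$. We write $\tilde O(x)$ for $O(xL^C)$ with an absolute constant $C$, and assume that $n$ is large.

**Windows.** The Fourier vector $n^{-1/2}\sum_ke^{-2\pi ilk/n}e_k$ of frequency $l$ is an eigenvector of $Z$ with eigenvalue $e^{2\pi il/n}$. A *window* is the complex span of $m$ Fourier vectors with consecutive frequencies in $[1,ne^{-\Delta}]$.

The argument of $(e^{i\theta}+r)/(1+re^{i\theta})$ has derivative $(1-r^2)/|1+re^{i\theta}|^2$, which is $\kappa^{-1}(1+O(\theta^2))$ near zero. Hence, in the Fourier coordinates of a window,
$$
U=\zeta\big(I+isH+s\,\tilde O(e^{-\Delta})\big),\qquad H=\operatorname{diag}(0,1,\dots,m-1), \tag{6}
$$
where $\zeta$ has modulus one and depends on the window.

Let $\psi_0,\dots,\psi_{m-1}\in\mathbb R^m$ be the orthonormal discrete Chebyshev polynomials on $\{0,\dots,m-1\}$. The vector $\psi_0$ is constant, and their recurrence [15] is
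$$
H\psi_j=b_{j+1}\psi_{j+1}+\tfrac{m-1}2\psi_j+b_j\psi_{j-1},\qquad b_j^2=\frac{j^2(m^2-j^2)}{4(4j^2-1)},
$$
with $b_0=b_m=0$.

The Fourier coefficients of $d$ are $n^{-1/2}(1+re^{2\pi il/n})^{-1}$. Its normalized projection onto a window is therefore $y_0=\psi_0+O(e^{-\Delta})$. Gram–Schmidt applied to $y_0,\psi_1,\dots,\psi_{m-1}$ gives an orthonormal basis $y_j=\psi_j+\tilde O(e^{-\Delta})$ of the window, with $y_j\perp d$ for $j\ge1$. By (6),
$$
|\langle y_i,Uy_j\rangle|^2=8\lambda\big(|\langle\psi_i,H\psi_j\rangle|^2+\tilde O(e^{-\Delta})\big),\qquad i\ne j. \tag{7}
$$

**Levels.** Put $\beta=m^{-2}$ and $g_j=\beta\lfloor2\beta^{-1}\ln j\rfloor$ for $1\le j<m$. These numbers are strictly increasing. For every $c\in\beta\mathbb Z\cap[\Delta,L-2\Delta+2\ln m]$, take $\lfloor e^c\rfloor$ windows and label them $c$. They need $\tilde O(ne^{-2\Delta})$ frequencies in total, so we can choose them with disjoint frequency sets.

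In a window labeled $c$, assign to $y_j$, $j\ge1$, the *level* $c-g_j$. Let
$$
\mathcal I=\beta\mathbb Z\cap[\Delta,L-2\Delta].
$$
For $h\in\mathcal I$, let $E_h$ be the complex span of all vectors of level $h$. It contains $\lfloor e^{h+g_j}\rfloor$ basis vectors of index $j$. Thus $\dim E_h\ge e^\Delta$, and the proportion with index $j$ is
$$
\mu_j\big(1+O(e^{-\Delta})\big),\qquad\text{where}\quad\mu_j=\frac{e^{g_j}}{\sum_ie^{g_i}}=(3+o(1))\frac{j^2}{m^3}. \tag{8}
$$

**The law.** Let $W$ be the sum of the windows and $S=\bigoplus_{h\in\mathcal I}E_h$. Since $W\perp\overline W$, the map $y\mapsto\sqrt2\operatorname{Re}y$ is a real-linear isometry from $W$ into $\mathbb R^n$ that commutes with $U$. We identify $W$ with its image and retain its complex structure. Then $U$ preserves $W$ and $W^\perp$, and is complex-linear on $W$.

Let $\Pi_h$ and $\Pi$ be the orthogonal projections onto $E_h$ and $S$. Since $S\perp d$, equation (5) gives
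$$
\Pi M=\Pi U. \tag{9}
$$
Let $O$ be the random orthogonal matrix that acts by independent Haar unitaries on the spaces $E_h$, by an independent uniform phase $e^{i\vartheta}$ on $W\ominus S$, and by the identity on $W^\perp$. With i.i.d. copies $O_t$, set
$$
A_t=O_t^\top MO_t. \tag{10}
$$
Take $x_0$ to be a unit vector in $E_{h_0}$, where $h_0$ is a level nearest to $L^{2/3}$. Assumption 1 holds.

### 3.2 A Random Walk on the Levels

Using complex dimensions and Hilbert–Schmidt norms, define a substochastic kernel on $\mathcal I$ and its survival probabilities by
$$
P(h,h')=\frac{\|\Pi_{h'}U\Pi_h\|_{\rm HS}^2}{\dim E_h},\qquad\chi_t=P^t\mathbf 1 .
$$

**Lemma 3.** *Fix $\eta\in(0,1)$.*

*(i) If $m=\lceil L^2\rceil$ and $\lambda t\le(1-\eta)L/4$, then $\chi_t(h_0)=1-o(1)$.*

*(ii) Let $m=\lceil\ln L\rceil$ and fix $v\in[0,4)$. There is $C=C(v,\eta)$ such that, for all large $n$ and all $t$ with $v\lambda t\le(1-\eta)L$,*
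$$
\ln\chi_t(h_0)\ge-\Big(\frac{(4-v)^2}{16}+\eta\Big)\lambda t-C .
$$

*Proof.* Put $u_j=g_j-g_{j-1}$ and $\gamma=e^{-\Delta/2}$. Define a measure of total mass $|\nu|=O(m^2)$ by
$$
\nu=\sum_{j=2}^{m-1}8b_j^2\big(\mu_j\delta_{u_j}+\mu_{j-1}\delta_{-u_j}\big).
$$
Basis vectors of the same level lie in different windows, and $U$ is unitary on each window. Also, $b_j^2\ge1/16$ for $1\le j<m$. Thus (7) and (8) give, for $h,h+u\in\mathcal I$ and $u\ne0$,
$$
P(h,h+u)\ge\lambda(1-\gamma)\nu(\{u\}),\qquad P(h,h)\ge1-\lambda\big(|\nu|+8\mu_1b_1^2+\gamma\big). \tag{11}
$$

Consider the walk on $\beta\mathbb Z$ whose transition probabilities are the right sides of (11), and which is killed otherwise. Its killing probability per step is
$$
\lambda\big(\gamma|\nu|+8\mu_1b_1^2+\gamma\big)=O(\lambda/m).
$$
By (11), $\chi_t(h_0)$ is at least the probability that this walk, started at $h_0$, survives and stays in $\mathcal I$ for $t$ steps.

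We have $u_j=(2/j)(1+O(1/j))$ and $\mu_{j-1}=e^{-u_j}\mu_j$. Uniformly in $j$,
$$
8b_j^2\mu_ju_j^2=\frac{6(m^2-j^2)}{m^3}\big(1+o(1)+O(1/j)\big).
$$
These terms sum to $4+o(1)$. To obtain the first, second and third absolute-power sums below, multiply them by $(1-e^{-u_j})/u_j$, by $1+e^{-u_j}$ and by $u_j(1+e^{-u_j})$, respectively. This gives
$$
\int u\,d\nu\to4,\qquad\int u^2d\nu\to8,\qquad\int|u|^3d\nu\to0 .
$$
Conditioned on survival, the walk therefore has i.i.d. steps with mean $(4+o(1))\lambda$, variance $(8+o(1))\lambda$ and third absolute moment $o(\lambda)$.

(i) The probability of being killed by time $t$ is $O(L/m)=o(1)$. Given survival, the total variance is $O(L)$. By Kolmogorov's maximal inequality, the walk stays within $L^{3/5}$ of its mean with probability $1-o(1)$. The mean stays in $[h_0,h_0+(1-\eta+o(1))L]$, so the walk stays in $\mathcal I$.

(ii) Divide time into blocks of $\lceil\tau_0/\lambda\rceil$ steps, for a constant $\tau_0$. The probability of being killed within a block is $o(1)$. By the invariance principle for triangular arrays, the displacement during a block converges weakly to a Brownian motion $B$ on $[0,\tau_0]$ with drift $4$ and variance $8$ per unit time. Consider the two open events
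$$
\big\{\pm(B(\tau_0)-v\tau_0)\in(0,1),\ \ \sup|B|<R\big\}.
$$
The variable $B(\tau_0)$ is Gaussian with mean $4\tau_0$ and variance $8\tau_0$. Choosing $\tau_0$ large and then $R$ large makes both probabilities exceed $2p$, where $p=\exp\{-\tau_0((4-v)^2/16+\eta)\}$. For large $n$, each corresponding event for the walk, including survival, has probability at least $p$.

After $i$ blocks, require the minus event in the next block if the position is at least $h_0+iv\tau_0$, and the plus event otherwise. The position after $i$ blocks then remains within $1$ of $h_0+iv\tau_0$. Up to time $t$, the walk stays in
$$
[h_0-R-1,\ h_0+v\lambda t+R+1]\subset[\Delta,L-2\Delta].
$$
At most $\lambda t/\tau_0+1$ blocks are needed, so $\chi_t(h_0)\ge p^{\lambda t/\tau_0+1}$. ∎

The next lemma transfers these estimates to the matrix product. Its logarithmic part is needed because a small mean square could be carried by rare trajectories.

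**Lemma 4.** *For the law (10), $\mathbb E\|x_t\|^2\ge\chi_t(h_0)$. If $m=\lceil\ln L\rceil$, then uniformly in $t$,*
$$
\mathbb E\ln\|x_t\|^2\ge\ln\chi_t(h_0)-o(1)\lambda t .
$$

*Proof.* Fix $t$, and define
$$
F_k=\sum_{h\in\mathcal I}\chi_{t-k}(h)\Pi_h,\qquad Y_k=\langle x_k,F_kx_k\rangle,\qquad0\le k\le t .
$$
Then $Y_0=\chi_t(h_0)$ and $Y_t\le\|x_t\|^2$. Condition on $x_k$, let $y,y'$ be its components in $S$ and $W\ominus S$, and write $O=O_k$. Since $O$ commutes with $F_{k+1}$, equation (9) gives
$$
Y_{k+1}=\big\|F_{k+1}^{1/2}U(Oy+e^{i\vartheta}y')\big\|^2 .
$$
Put $Y'=\|F_{k+1}^{1/2}UOy\|^2$. The squared norm of a complex-affine function and its logarithm are both subharmonic. Averaging over the phase therefore gives
$$
\mathbb E_\vartheta Y_{k+1}\ge Y',\qquad\mathbb E_\vartheta\ln Y_{k+1}\ge\ln Y'. \tag{12}
$$
Haar invariance gives $\mathbb E[(Oy)(Oy)^*]=\sum_h\|\Pi_hy\|^2\Pi_h/\dim E_h$. Consequently,
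$$
\mathbb EY'=\sum_h\|\Pi_hy\|^2(P\chi_{t-k-1})(h)=Y_k. \tag{13}
$$
This proves the first claim.

Now let $m=\lceil\ln L\rceil$. For every $i$ we have $P\chi_i=\chi_{i+1}\le\chi_i$. Together with (11), this yields
$$
1-O(\lambda m^2)\le\frac{\chi_{i+1}(h)}{\chi_i(h)}\le1,\qquad P(h,h')\chi_i(h')\le O(\lambda m^2)\chi_i(h)\quad(h'\ne h). \tag{14}
$$
In particular, all $\chi_i(h)$ are positive. If $h,h'\in\mathcal I$ are the levels of consecutive vectors in a window, then $P(h,h')=\Omega(\lambda m^{-3})$, so $\chi_i(h')\le m^6\chi_i(h)$. The indices in a window whose levels lie in $\mathcal I$ form an interval. Hence $\chi_i$ varies by a factor of at most $m^{6m}$ within a window.

The operator $G=F_{k+1}^{1/2}\Pi UF_k^{-1/2}$ on $S$ is block diagonal over the windows. By (6), (14) and the last estimate, each block equals $\zeta I+O(sm^{3m+1})$. Thus $K=G^*G-I$ satisfies
$$
\|K\|\le sm^{4m}\le\tfrac12 .
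$$

Assume inductively that $Y_k>0$, and let $z=F_k^{1/2}y/\sqrt{Y_k}$, a unit vector. Then $Y'/Y_k=1+\xi$, where $\xi=\langle Oz,KOz\rangle$. By (13), $\mathbb E\xi=0$.

The components of $Oz$ are independent and uniform on spheres of radius at most $1$, in real spaces of dimension at least $2e^\Delta$. A sphere of radius at most $1$ in $\mathbb R^N$ satisfies the Poincaré inequality with constant $1/(N-1)$, and this inequality tensorizes. The gradient of $\xi$ has norm at most $2\|K\|$. Therefore
$$
\mathbb E\xi^2\le4e^{-\Delta}\|K\|^2\le32\lambda m^{8m}e^{-\Delta}=o(\lambda),
$$
because $m\ln m=o(\sqrt L)$. Since $\ln(1+\xi)\ge\xi-\xi^2$ for $|\xi|\le1/2$, inequality (12) gives
$$
\mathbb E[\ln Y_{k+1}\mid x_k]\ge\ln Y_k-o(\lambda).
$$
In particular, $Y_{k+1}>0$ almost surely. Summing over $k$ proves the second claim. ∎

### 3.3 The Sharp Hitting Time

**Theorem 2.** *Fix $a,\epsilon_0\in(0,1)$. Uniformly in $r\in[0,1)$ and $\epsilon\in(0,\epsilon_0]$,*
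$$
T_{n,r}(\epsilon,a)=(1+o(1))\,\frac{\kappa^2n^2}{2\pi^2}\Big(\sqrt\ell+\sqrt{\ell+\ln n}\Big)^2 .
$$
*The lower bound is attained by laws supported on the orthogonal conjugates of $M$.*

*Proof.* Put $\Lambda=\ell+L$. It suffices to consider sequences of parameters with $n\to\infty$ along which $\ell/\Lambda\to\theta\in[0,1]$. We must show that
$$
\lambda T_{n,r}(\epsilon,a)/\Lambda\to\tau^*:=(1+\sqrt\theta)^2/4 .
$$
For a constant $\tau>0$, let $t=\lfloor\tau\Lambda/\lambda\rfloor$. For fixed $\alpha$, Theorem 1 gives
$$
\Lambda^{-1}\ln\mathbb E\|x_t\|^2\le\alpha(1-\theta)-4\alpha(1-\alpha)\tau+o(1). \tag{15}
$$

*Upper bound.* By (15) and Markov's inequality, $\mathbb P\{\|x_t\|\ge\epsilon\}\to0$ uniformly over all laws and initial vectors, provided that
$$
\tau>\frac{\theta+\alpha(1-\theta)}{4\alpha(1-\alpha)}=\frac14\Big(\frac\theta\alpha+\frac1{1-\alpha}\Big).
$$
The infimum of the right side over $\alpha\in(0,1)$ is $\tau^*$.

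*Lower bound for $\theta=0$.* Let $\tau<1/4$, and use (10) with $m=\lceil L^2\rceil$. Lemmas 3(i) and 4 give $\mathbb E\|x_t\|^2\to1$. Since $\|x_t\|\le1$, it follows that $\mathbb P\{\|x_t\|\ge\epsilon_0\}\to1$.

*Lower bound for $\theta>0$.* Let $(1-\theta)/4<\tau<\tau^*$, and use (10) with $m=\lceil\ln L\rceil$. Define
$$
X=-\Lambda^{-1}\ln\|x_t\|^2\ge0,\qquad z=\frac{(4\tau-1+\theta)^2}{16\tau}.
$$
On this range, $z$ is strictly increasing in $\tau$ and equals $\theta$ at $\tau^*$. Hence $z<\theta$.

Apply Lemmas 3(ii) and 4 with a fixed $v<(1-\theta)/\tau$, or with $v=0$ if $\theta=1$. Letting $\eta\to0$ and then $v\to(1-\theta)/\tau$ gives
$$
\limsup\mathbb EX\le z .
$$
Next take $\alpha=(4\tau-1+\theta)/(8\tau)\in(0,\frac12]$. The right side of (15) becomes $-z+o(1)$, so $\mathbb P\{X<z-\eta\}\to0$ for every $\eta>0$. Since $X\ge0$, this implies $\mathbb E(z-X)_+\to0$. Therefore
$$
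\mathbb E|X-z|=\mathbb EX-z+2\,\mathbb E(z-X)_+\to0 .
$$
It follows that $\mathbb P\{\|x_t\|\ge\epsilon\}=\mathbb P\{X\le\ell/\Lambda\}\to1$.

In both cases, $T_{n,r}(\epsilon,a)>t$ for large $n$. Let $\tau\uparrow\tau^*$. ∎

The leading term does not depend on the confidence level. For the law with $m=\lceil L^2\rceil$, convergence is also abrupt. With $t^*=\kappa^2n^2\ln n/(2\pi^2)$ and any fixed $\eta\in(0,1)$, the distance from the target tends in probability to $1$ at time $(1-\eta)t^*$ and to $0$ at time $(1+\eta)t^*$.

**Corollary 2.** *Over all i.i.d. laws on $\mathcal C(n,r)$, the supremum of the top Lyapunov exponent $\lim_tt^{-1}\mathbb E\ln\|A_{t-1}\cdots A_0\|$ is*
$$
-(1+o(1))\frac{\pi^2}{4\kappa^2n^2}.
$$

*Proof.* Sum (3) with $\alpha=1/2$ over an orthonormal basis of initial vectors. Jensen's inequality then bounds the exponent by $-(1-o(1))\lambda/2$. For the converse, apply Lemmas 3(ii) and 4 with $v=0$. Let $t\to\infty$, then $n\to\infty$, and finally $\eta\to0$. ∎

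**Remark 1.** In the spirit of the contraction-expansion model of [1], allow $\|A_t\|\le Q$ while keeping the spectral radius at most $r$. Let $Q=1+c\pi^2/(4\kappa^2n^2)$ with $c>0$ fixed. Dividing by $Q$ identifies this class with $\mathcal C(n,r/Q)$, and $1-r/Q=(1+o(1))(1-r)$. By Corollary 2, for large $n$, every i.i.d. law has a negative exponent if $c<1$, while some law has a positive exponent if $c>1$.

## 4 Examples

Let $n\ge2$ and $\epsilon<1$. The matrices $J$ and $J^\top$ belong to $\mathcal C(n,r)$ for every $r$.

1. If $A_t=J$ and $x_0=e_0$, then $T(\epsilon)=n$. Thus the dimension-free rate in Theorems 7 and 8 of [1] needs an additional hypothesis, such as normality.
2. If a fair coin chooses between $J$ and $J^\top$ in each round and $x_0=e_k$, then $T(\epsilon)$ is the exit time of a simple random walk from $\{0,\dots,n-1\}$. Its mean is $(k+1)(n-k)$. This shows the quadratic scale, but misses the logarithm of Theorem 2.
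3. If $J$ and $J^\top$ alternate deterministically, starting with $J$ and $x_0=e_0$, then $T(\epsilon)=\infty$. Independence alone, which is what [1] assumes, therefore gives no bound.

## 5 Conclusion and Future Work

We determined the worst-case noiseless hitting time of i.i.d. shape dominant operators to leading order, jointly in the dimension, the spectral gap and the precision. The same construction gives the largest Lyapunov exponent and the threshold for tolerable norm expansion. Two questions remain open here. Our extremal operators are not constructed to be nonnegative, so doubly stochastic updates may admit a better bound. We also have not determined the optimal noise term in Corollary 1.
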